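\documentclass{article}
\usepackage{mathtools,amssymb,amsmath,amsthm}
\usepackage{algorithmicx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\size}[1]{\left\lvert#1\right\rvert}

\begin{document}
\title{Data-Distributed Metric $k$-Center with Many Centers:\\ A Conditional Round Lower Bound for Ratio $2$\\ and a Randomized $5$-Approximation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metric $k$-center asks for $k$ of $n$ given points that minimize the largest distance from a point to its nearest chosen point. In the massively parallel computation model (MPC), the ratio $2$ can be reached in a constant number of rounds when $k$ is well below the memory of one machine. We study larger $k$, with local memory $O(n^\delta)$ for a constant $\delta<1$ and with polynomially many machines.

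Assuming the one-versus-two-cycles conjecture, we prove that no algorithm has ratio below $3$ in $o(\log\log n)$ rounds when $k=\lfloor n^\kappa\rfloor$ and $\delta<\kappa<1$. A constant number of rounds is not enough even if $n^{o(1)}k$ centers may be opened. Unconditionally, we give a randomized $5$-approximation that takes $O(\log\log n)$ rounds for every $k$ and every metric, and opens at most $k$ centers.
\end{abstract}

\section{Introduction}
In the massively parallel computation model (MPC)~\cite{BKS}, the input is spread over machines that are each too small to hold it, and the main cost is the number of communication rounds. Metric $k$-center is a basic clustering problem in this model. Its best sequential approximation ratio is $2$, unless $\mathbf{P}=\mathbf{NP}$~\cite{Gon,HS}. Aghamolaei and Ghodsi~\cite{AG} set the goal of reaching the best possible ratio in a constant number of rounds, and restrict attention to solutions that fit in one machine. We ask whether this restriction is necessary, and what can be done without it.

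When one machine can hold many more than $k$ points, composable coresets give ratio $4$ in two rounds~\cite{MKCWM}, and sampling gives $2+\epsilon$ in a constant number of rounds~\cite{IM,HZ}. The algorithm of~\cite{AG} is stated with ratio $2$, and it collects $O(k^2L)$ points from $L$ machines in one place.

The work on larger $k$ has concentrated on Euclidean space~\cite{BEFM,CCM,CGGJ}. There, a constant number of rounds gives ratio $2+\epsilon$ in low dimension and $O(\log n/\log\log n)$ in high dimension~\cite{CGGJ}. For a general metric one can run graph algorithms on the disk graph. A maximal independent set gives ratio $2$ in $\tilde O(\sqrt{\log n})$ rounds~\cite{GU}. Ruling sets give ratio $4$ in $\tilde O(\log^{1/6}n)$ rounds, and larger constant ratios with smaller powers of $\log n$~\cite{KPP}.

A superconstant round lower bound against polynomially many machines has to be conditional, short of a breakthrough in circuit complexity~\cite{RVW}. The usual hypothesis is the one-versus-two-cycles conjecture. Ghaffari, Kuhn and Uitto~\cite{GKU} used it to transfer distributed lower bounds to \emph{component-stable} MPC algorithms, whose output on a connected component ignores the other components; see also~\cite{CDP}. Algorithms for $k$-center are not of this kind, because all the components share one budget of centers.

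We state our results in \Cref{sec:contrib} and give the definitions in \Cref{sec:pre}. \Cref{sec:lower} proves the lower bound and \Cref{sec:alg} gives the algorithm.

\subsection{Contributions}\label{sec:contrib}
Let the local memory be $O(n^\delta)$ and let $k=\lfloor n^\kappa\rfloor$ with $\delta<\kappa<1$. \Cref{thm:lower} shows that, under the cycle conjecture, no ratio below $3$ can be achieved in $o(\log\log n)$ rounds. It applies to all randomized algorithms with polynomially many machines. Under the conjecture, this identifies two thresholds for reaching ratio $2$ in a constant number of rounds.
\begin{itemize}
\item With $k$ centers, it is possible for $\kappa<\delta$ and impossible for $\kappa>\delta$.
\item For $\kappa>\delta$, it is possible with $n^{\gamma}k$ centers for every constant $\gamma>0$, and impossible with $n^{o(1)}k$ centers.
\end{itemize}
The two positive statements follow from known techniques, recalled in \Cref{lem:greedy,lem:sparse}.

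\Cref{thm:alg} gives a randomized $5$-approximation in $O(\log\log n)$ rounds for every $k$, again with polynomially many machines. This is exponentially faster than the constant-ratio algorithms obtained from~\cite{GU,KPP}. Our centers need not form an independent set. Two of them may be charged to one optimal cluster, and we show that other clusters are covered for free often enough to pay for this.

\Cref{table:results} compares the results. Our two bounds concern different ratios, so they do not determine the round complexity of any single ratio.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Range of $k$ & Ratio & Rounds & Reference\\
\hline\hline
well below the memory & $4$ & $2$ & \cite{MKCWM}\\
 & $2+\epsilon$ & $O(1)$ & \cite{IM,HZ}\\
 & $2$ & $O(1)$ & \cite{AG}; also via \cite{KMVV}\\
\hline
any & $2$ & $\tilde O(\sqrt{\log n})$ & via \cite{GU}\\
 & $4$ & $\tilde O(\log^{1/6}n)$ & via \cite{KPP}\\
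 & $5$ & $O(\log\log n)$ & \Cref{thm:alg}\\
\hline
$\lfloor n^\kappa\rfloor$, $\delta<\kappa<1$ & $<3$ & not $o(\log\log n)$ & \Cref{thm:lower}\\
\hline
\end{tabular}
\caption{Metric $k$-center in MPC. The last four rows allow randomization and polynomially many machines. The last row assumes the cycle conjecture.}
\label{table:results}
\end{table}

\subsection{Preliminaries}\label{sec:pre}
We assume that $n$ is large and write $[N]=\{1,\ldots,N\}$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, where the constant $c$ can be made as large as needed.

\subsubsection{Metric $k$-Center}
The input is a set $S$ of $n$ points with a metric $d$, and an integer $k$. The cost of $C\subseteq S$ is $\max_{p\in S}\min_{c\in C}d(p,c)$, and $r^*$ is the least cost of a set of at most $k$ points. We fix an optimal solution and assign each point to a nearest center. This partitions $S$ into at most $k$ \emph{clusters}.

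\subsubsection{Disk Graph}
The disk graph $H(\rho,S)$ joins two points of $S$ if their distance is at most $\rho$. Every cluster is a clique of $H(2r^*,S)$. So the points of an independent set of this graph lie in distinct clusters, and a maximal independent set is a $2$-approximation~\cite{HS}.

\subsubsection{Massively Parallel Computation (MPC)}
There are polynomially many machines, each with $O(n^\delta)$ words of memory, where $0<\delta<1$ is a constant. In a round, each machine computes locally and then sends and receives $O(n^\delta)$ words. A point takes one word and can be copied. A machine can obtain the distance between two points only if it stores both. The output may be spread over the machines.

Sorting, summing and broadcasting take $O(1)$ rounds~\cite{GSZ}, and polynomially many computations can run side by side. We do not restrict the total memory to be linear. Any bounded ratio needs $\Omega(nk)$ distance queries~\cite{BEFH}, while a round with linear total memory makes only $O(n^{1+\delta})$ of them.

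\begin{conjecture}[Cycle conjecture; see \cite{GKU,CDP}]
For every constant $\delta<1$, no randomized MPC algorithm with local memory $O(M^\delta)$ and polynomially many machines distinguishes one cycle of length $M$ from two cycles of length $M/2$, with probability at least $1-1/M$, in $o(\log M)$ rounds.
\end{conjecture}
We let the algorithms in the conjecture be non-uniform. Our reduction has a small graph built in, which depends only on $M$.

\subsubsection{Locally Indistinguishable Vertices}
The \emph{$t$-ball} of a vertex is the subgraph induced by the vertices within $t$ edges of it. Two vertices are \emph{$t$-alike} if an isomorphism between their $t$-balls maps one to the other. If the edges are colored, the isomorphism must preserve the colors.

\begin{lemma}[Kuhn, Moscibroda and Wattenhofer~\cite{KMW}; see \cite{CL}]\label{lem:kmw}
For every integer $t\geq1$ and every $0<\epsilon<1/2$ there is a graph with $(t/\epsilon)^{O(t^2)}$ vertices, partitioned into a nonempty independent set $I$ and a vertex cover $J$, such that $\size{J}\leq\epsilon\size{I}$ and every vertex of $I$ is $t$-alike to one of its neighbors.
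\end{lemma}
In the notation of~\cite{CL}, this is the high-girth cluster tree graph $G_{t+1}$ with $\beta=\lceil4(t+2)/\epsilon\rceil$ and $I=C_0$.

\section{A Lower Bound for $k$-Center in MPC}\label{sec:lower}
We first show that an algorithm which treats two $t$-alike vertices differently speeds up the cycle problem. Then we build an instance on which every algorithm with ratio below $3$ has to do so.

\begin{lemma}\label{lem:cycle}
Let $2\leq t\leq M$. If any $t$ permutations of $[2M]$ can be composed in $R\geq1$ rounds w.h.p., then the cycle problem on $M$ vertices can be solved in $O(R\log M/\log t)$ rounds w.h.p.
\end{lemma}
\begin{proof}
The input has $2M$ directed edges. Let $\sigma$ map $(u,v)$ to $(v,w)$, where $w$ is the other neighbor of $v$. Then $\sigma^{M/2}$ is the identity exactly when there are two cycles. For $0\leq b<t$, we get $\sigma^{ta+b}$ from $\sigma^a$ by two compositions of at most $t$ permutations each. We apply this step once for each digit of $M/2$ in base $t$.
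\end{proof}

\begin{definition}[Selection Probability]
Let $U$ be a graph with colored edges and $\size{U}$ vertices, and let $NU$ consist of $N$ disjoint copies of $U$. Let $\mathcal B$ be an algorithm that selects vertices in any graph isomorphic to $NU$. Name the vertices of $NU$ by a uniformly random bijection to $[N\size{U}]$, and give $\mathcal B$ the sorted list of edges. For a vertex $v$ of $U$, let $x(v)$ be the probability that $\mathcal B$ selects $v$ in a fixed copy of $U$.
\end{definition}
Since the names are random, $x(v)$ does not depend on the copy. The next lemma follows the idea of~\cite{GKU} of hiding a connectivity instance in the layers of a ball. Here the graph is always isomorphic to $NU$, so $\mathcal B$ need not be component-stable.

\begin{lemma}\label{lem:local}
Let $t\leq n$ and $N\size{U}\leq n$, and suppose that $\mathcal B$ takes $R\geq1$ rounds. If two $t$-alike vertices $v,v'$ of $U$ satisfy $\size{x(v)-x(v')}\geq1/20$, then any $t$ permutations of $[N]$ can be composed in $O(R)$ rounds w.h.p., with the same local memory and polynomially many machines.
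\end{lemma}
\begin{proof}
Let $\pi=\pi_t\circ\cdots\circ\pi_1$ be the composition. Identify the $t$-balls of $v$ and $v'$ with one graph $Q$ with root $u_0$, and let $Q_\ell$ be the set of its vertices at distance $\ell$ from $u_0$. An edge of $Q$ lies inside a layer or joins consecutive layers. An edge of $U$ can leave either ball only from $Q_t$.

Fix $z\in[N]$. Put $v_z=v'$, and $v_j=v$ for $j\neq z$. The graph $G_z$ has a vertex $(u,i)$ for each $u\in Q$ and $i\in[N]$. It also has a vertex $(w,j)$ for each $j\in[N]$ and each vertex $w$ of $U$ outside the $t$-ball of $v_j$. Its edges keep their colors from $U$ and are as follows.
\begin{enumerate}
\item An edge $uu'$ inside a layer gives the edges $(u,i)(u',i)$ for all $i$.
\item An edge $uu'$ with $u\in Q_{\ell-1}$ and $u'\in Q_\ell$ gives the edges $(u,i)(u',\pi_\ell(i))$ for all $i$.
\item For each $j$, an edge $ww'$ of $U$ with an end outside the $t$-ball of $v_j$ gives the edge $(w,j)(w',j)$.
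\end{enumerate}
Each edge depends on at most one entry of one permutation, so $G_z$ can be built in $O(1)$ rounds.

For $i\in[N]$, let $i_0=i$ and $i_\ell=\pi_\ell(i_{\ell-1})$. The sets $Q_\ell\times\{i_\ell\}$, together with the outside vertices of index $i_t=\pi(i)$, form a copy of $U$. These copies partition $G_z$, and no edge joins two of them. So $G_z$ is isomorphic to $NU$. The vertex $(u_0,i)$ plays the role of $v'$ if $\pi(i)=z$, and the role of $v$ otherwise.

We rename the vertices by sorting random keys of $O(\log n)$ bits, and run $\mathcal B$. The keys are distinct w.h.p., and then the naming is uniform. So $(u_0,i)$ is selected with probability $x(v')$ if $\pi(i)=z$, and $x(v)$ otherwise. By Hoeffding's inequality, $O(\log n)$ independent runs decide w.h.p.\ for every $i$ whether $\pi(i)=z$. All the runs, for all $z$, are done in parallel.
\end{proof}

It remains to encode vertex cover in $k$-center with a gap of $3$. The obstacle is that possible centers must themselves be covered. A point that covers a vertex with radius $1$ also covers the edges at that vertex with radius $2$, so it must be hard to find as well. We therefore use the product of two graphs from \Cref{lem:kmw}. The first factor hides the centers, and the second hides the points that cover the possible centers.

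\begin{theorem}\label{thm:lower}
Assume the cycle conjecture. Let $0<\delta<\kappa<1$ be constants, let $k=\lfloor n^\kappa\rfloor$, and let $\log n\leq K=K(n)\leq n^{o(1)}$. Consider an MPC algorithm with local memory $O(n^\delta)$ and polynomially many machines that, on every metric with $n$ points, returns at most $Kk$ centers of cost less than $3r^*$ with probability at least $2/3$. Its number of rounds is not
\[
o\left(\log\frac{\log n}{\log K}\right).
\]
In particular, no such algorithm computes a $2$-approximation in $o(\log\log n)$ rounds.
\end{theorem}
\begin{proof}
Let $t=\lfloor(\log n/\log K)^{1/5}\rfloor$, which tends to infinity and is at most $K$. Suppose that an algorithm $\mathcal A$ as above takes $o(\log t)$ rounds.

\emph{The graph $U$.} Let $\epsilon=1/(300K)$. Take $F_2=(V_2,E_2)$ from \Cref{lem:kmw} with parameters $t$ and $\epsilon$. Then take $F_1=(V_1,E_1)$ with parameters $t$ and $\epsilon/\size{E_2}$. Let $V_i=I_i\cup J_i$ be the two partitions. We have $\size{V_2}=K^{O(t^2)}$ and $\size{V_1}=K^{O(t^4)}$, and both are $n^{o(1)}$.

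Let $U$ be the Cartesian product of $F_1$ and $F_2$. Its vertex set is $V_1\times V_2$. Its \emph{red} edges are $E_1\times V_2$ and its \emph{blue} edges are $V_1\times E_2$. A \emph{square} is a $4$-cycle with alternating colors, and the squares correspond to $E_1\times E_2$. Define
\[
k_U=\size{J_1}\size{E_2}+\size{V_1}\size{J_2}+1 .
\]
We have $1\leq\size{J_1}\size{E_2}\leq\epsilon\size{I_1}$ and $\size{V_1}\size{J_2}\leq2\epsilon\size{I_1}\size{I_2}$, so
\begin{equation}\label{eq:ku}
k_U\leq4\epsilon\size{I_1}\size{I_2}.
\end{equation}
Let $N=\lfloor(k-1)/k_U\rfloor=n^{\kappa-o(1)}$. Then $Nk_U+1\leq k\leq2Nk_U$.

\emph{The metric.} Let $G$ be a graph isomorphic to $NU$. Split its vertices, in the order of their names, into $N$ groups of $\size{U}$ vertices. The points are the squares, the blue edges and the vertices of $G$, and one new point for each group, called its \emph{head}. Link each square to its two blue sides, each blue edge to its two ends, and each vertex to the head of its group. This gives $n^{\kappa+o(1)}<n$ points. Add padding points, linked to each other and to nothing else, until there are $n$ points. The distance between two points is the smaller of $3$ and their distance in the graph of links.

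In each copy of $U$, the blue edges $J_1\times E_2$ cover the squares with radius $1$, and the vertices $V_1\times J_2$ cover the blue edges. The heads cover the vertices and themselves, and one more center covers the padding. These are $Nk_U+1\leq k$ centers, so $r^*=1$.

\emph{The algorithm $\mathcal B$.} The \emph{corners} of a square, a blue edge or a vertex are the vertices of $G$ that it contains. Other points have no corners. On input $G$, the algorithm $\mathcal B$ builds the metric and runs $\mathcal A$. If $\mathcal A$ returns at most $Kk$ centers, then $\mathcal B$ selects all their corners. Otherwise it selects nothing.

A point outside the padding has $n^{o(1)}$ points within distance $2$. In $O(1)$ rounds we attach to it the list of these points and their distances, and the list then travels with the point. So $\mathcal B$ can answer the distance queries of $\mathcal A$ with local memory $n^{\delta+o(1)}$, and it takes $o(\log t)$ rounds.

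\emph{The selection probabilities.} At most $4Kk$ vertices are selected. By \eqref{eq:ku},
\[
\sum_{v\in V_1\times V_2}x(v)\leq\frac{4Kk}{N}\leq8Kk_U\leq32K\epsilon\size{I_1}\size{I_2}<\frac{\size{I_1}\size{I_2}}{9}.
\]
So some $v=(v_1,v_2)\in I_1\times I_2$ has $x(v)<1/9$. Let $v_i'$ be a neighbor of $v_i$ in $F_i$ that is $t$-alike to it, and consider the square $\{v_1,v_1'\}\times\{v_2,v_2'\}$. Distances in $U$ are sums of distances in the factors, so a product of isomorphisms of $t$-balls restricts to an isomorphism of $t$-balls. Hence the four corners of this square are $t$-alike.

The points within distance $2$ of a square are the square itself, its blue sides, its corners, and the squares that share a blue side with it. Each of them has a corner in common with the square. So whenever $\mathcal A$ succeeds, every square has a selected corner, and the values of $x$ on the corners of a square sum to at least $2/3$. One corner $v'$ of our square therefore has $x(v')>(2/3-1/9)/3=5/27$. This gives $x(v')-x(v)>2/27>1/20$.

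\emph{The contradiction.} Fix $\mu$ with $\delta<\mu<\kappa$. Given a cycle instance with $M$ vertices, let $n=\lceil M^{1/\mu}\rceil$. Then $N\geq2M$, so permutations of $[2M]$ extend to $[N]$ by adding fixed points. By \Cref{lem:local,lem:cycle}, the instance is solved in $o(\log t)\cdot\log M/\log t=o(\log M)$ rounds. The local memory is $M^{\delta/\mu+o(1)}$, where $\delta/\mu<1$, and the number of machines is polynomial. This contradicts the conjecture.

The last sentence of the theorem is the case $K=\log n$.
\end{proof}

\section{An MPC Algorithm for $k$-Center}\label{sec:alg}
The algorithm is run in parallel for every pairwise distance $r$. Until the proof of \Cref{thm:alg}, we consider the run with $r=r^*$. We write $H=H(2r,S)$ and $\lambda=\lceil\log^2n\rceil$.

A point is \emph{active} if it is farther than $5r$ from every center opened so far. A cluster is \emph{live} if it has an active point. We control the number of centers with the potential
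\[
\Phi=(\text{number of open centers})+(\text{number of live clusters}),
\]
which is at most $k$ at the start. The algorithm keeps a set that covers the active points with radius $2r$ and has at most $D$ points in each cluster. Each phase replaces $D$ by $D^{3/4}$ and does not increase $\Phi$ in expectation.

Polynomial reduction of a degree in each phase goes back to Gfeller and Vicari~\cite{GV}, whose covering radius grows with every phase. We keep the radius fixed by recomputing the set from the active points, one cell at a time. Flin et al.~\cite{FGHMN} use locally proposed independent sets in a similar way, in graphs of bounded local independence.

We begin with two known tools. A \emph{greedy process} builds a list of points by repeatedly appending any \emph{useful} point from a given subset of $S$. Usefulness is decided from the distances to the listed points and to at most $q$ fixed points, and a point that stops being useful never becomes useful again. The process ends when no point is useful or the list has $q$ points.

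\begin{lemma}[Sample and prune~\cite{KMVV}]\label{lem:greedy}
If $q\leq n^{\delta-\Omega(1)}$, a greedy process can be run in $O(1)$ rounds w.h.p.
\end{lemma}
\begin{proof}
Send $\lceil n^\delta\rceil$ independent uniform samples of the useful points to one machine. It extends the list until no sampled point is useful or the list is full, and broadcasts the list. There are at most $(n+1)^q$ possible lists. If a list leaves more than a $q\lambda/n^\delta$ fraction of the useful points useful, the sample misses all of these with probability at most $e^{-q\lambda}$. So w.h.p.\ each repetition ends the process or divides the number of useful points by $n^{\Omega(1)}$.
\end{proof}

\begin{lemma}[Sparsification~\cite{KP}]\label{lem:sparse}
For every constant $\gamma>0$, we can find in $O(1)$ rounds a set that covers $S$ with radius $2r$ and w.h.p.\ has at most $n^\gamma$ points in each cluster.
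\end{lemma}
\begin{proof}
Let $p_i=\min(1,n^{i\gamma/2-1})$. In step $i=1,\ldots,\lceil2/\gamma\rceil$, sample each remaining vertex of $H$ with probability $p_i$, and remove the sampled vertices and their neighbors. Return all the sampled vertices. Before step $i$, w.h.p.\ every remaining vertex has at most $\lambda/p_{i-1}$ remaining neighbors, since otherwise it would have been removed. Vertices sampled in different steps are not adjacent. So w.h.p.\ the returned set induces degree at most $2\lambda n^{\gamma/2}\leq n^\gamma-1$. The claim follows because clusters are cliques.
\end{proof}

For $k\leq n^{\delta-\Omega(1)}$, \Cref{lem:greedy} finds a maximal independent set of $H$. For every $k$, \Cref{lem:sparse} finds $n^\gamma k$ centers of cost at most $2r^*$. These are the two positive statements in \Cref{sec:contrib}. From now on, $q=\lceil n^{\delta/2}\rceil$.

Centers are opened by a variant of one step of Luby's algorithm~\cite{Luby}, in which candidates with many neighbors ignore their conflicts.

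\begin{definition}[Lottery]\label{def:lottery}
A \emph{candidate} $(c,a,p)$ has a center $c\in S$, a witness $a\in S$ with $d(c,a)\leq r$, and a rate $p\leq1/\lambda$. Two distinct candidates are \emph{neighbors} if their witnesses are within distance $2r$. A candidate is \emph{light} if the total rate of its neighbors is at most $1/4$, and \emph{heavy} otherwise. In the lottery, each candidate is marked independently, with its rate as the probability. A marked candidate \emph{wins} unless it is light and has a marked light neighbor. The centers of the winners are opened.
\end{definition}

In \Cref{lem:lottery}, we show that the lottery hits every large set of candidates and pays for itself.

\begin{lemma}\label{lem:lottery}
\begin{enumerate}
\item[(a)] A fixed set of candidates of total rate at least $\lambda^3$ contains a winner w.h.p.
\item[(b)] Suppose that the candidates with witnesses in a cluster $O$ have total rate at most $1/8$. Then the expected number of winners among them is at most $1/8$. It is also at most the probability that the centers of all the winners cover $O$ with radius $5r$.
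\end{enumerate}
\end{lemma}
\begin{proof}
(a) Join two candidates in a conflict graph if they are neighbors and both are light. Generate the marks in two stages: keep a candidate of rate $p$ with probability $\lambda p$, and mark each kept candidate with probability $1/\lambda$. By Chernoff bounds, w.h.p.\ the kept candidates induce degree at most $\lambda/2$, and at least $\lambda^4/2$ members of the given set are kept.

A kept candidate then has at most $\lambda^2$ kept candidates within two edges in the induced graph. So we can choose $\lambda^2/2$ kept members of the set whose closed neighborhoods in that graph are disjoint. They win independently, each with probability at least $1/(2\lambda)$. The probability that none wins is at most $e^{-\lambda/4}$.

(b) The first bound holds because winners are marked. For the second, there are two cases.

Case 1: All the candidates with witnesses in $O$ are light. They are pairwise neighbors, so at most one of them wins. If one does, its center covers $O$ with radius $3r$.

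Case 2: One of them is heavy. Choose a set of its neighbors with total rate $s\in[1/4,1/2]$. A candidate of rate $p$ wins with probability at least $3p/4$. Two candidates of rates $p$ and $p'$ both win with probability at most $pp'$. By inclusion--exclusion, one of the chosen neighbors wins with probability at least
\[
\frac{3s}{4}-\frac{s^2}{2}\geq\frac{5}{32}>\frac18 .
\]
Its center is within $r+2r+2r=5r$ of every point of $O$.
\end{proof}

In \Cref{lem:thin}, we reduce the number of witnesses per cluster while moving only distance $r$. This is where we use that the optimal centers are input points.

\begin{lemma}\label{lem:thin}
Let $A\subseteq S$ have at most $D$ points in each cluster, where $\lambda^{72}\leq D\leq n^{\delta/4}$. Put $\Delta=16\lambda^3D$ and $\tau=\Delta^{2/3}$. Let $A'$ consist of the points of $A$ that have at most $\Delta$ points of $A$ within distance $2r$. In $O(1)$ rounds we can find, w.h.p., a list $W$ of pairs $(c,a)$, each with a center $c\in S$ and a witness $a\in A'$ at distance at most $r$, such that
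\begin{enumerate}
\item every point of $A'$ is within distance $r$ of a center of $W$, and
\item for each cluster, at most $2\tau$ pairs have their witness in that cluster.
\end{enumerate}
\end{lemma}
\begin{proof}
Make each point of $A'$ a \emph{seed} independently with probability $\lambda/\tau$. For a seed $y$, let $A_y$ be the set of points of $A'$ within distance $2r$ of $y$, so $\size{A_y}\leq\Delta\leq q$. Each seed runs its own greedy process by \Cref{lem:greedy}. A point $c\in S$ is useful if it covers, with radius $r$, at least $\tau$ points of $A_y$ that the list does not yet cover with radius $r$. The list has at most $\Delta/\tau<q$ points, so the process ends with no useful point.

Each listed point $c$ enters $W$ with a witness chosen uniformly and independently among the points that it newly covered. Every point $a\in A'$ that no list covers enters $W$ as $(a,a)$. This gives the first property.

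Fix a cluster $O$. If $\size{O\cap A'}\geq\tau$, then w.h.p.\ it contains a seed $y$, and $O\cap A'\subseteq A_y$. The optimal center of $O$ is not useful when the process of $y$ ends. So, whatever the size of $O\cap A'$, fewer than $\tau$ of its points are left uncovered.

W.h.p.\ every point of $A'$ has at most $2\lambda\Delta/\tau$ seeds within distance $2r$. Fix the seeds and the lists. For each such seed, the point becomes a witness with probability at most $1/\tau$. Since $\tau^3=\Delta^2$, the expected number of listed points with a witness in $O$ is at most
\[
D\cdot\frac{2\lambda\Delta}{\tau^2}=\frac{2\lambda D\tau}{\Delta}=\frac{\tau}{8\lambda^2}.
\]
By a Chernoff bound, this number is at most $\tau$ w.h.p.
\end{proof}

\Cref{alg:main} combines these steps. Each pair of $W$ defines one \emph{cell}, and the center of the pair is the \emph{hub} of the cell.

\begin{algorithm}[h]
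\caption{One Run of the $5$-Approximation for Metric $k$-Center}\label{alg:main}
\begin{algorithmic}[1]
\Require{A point set $S$ and a radius $r$}
\Ensure{A set of open centers}
\State{$D\gets n^{\delta/4}$, and let $A$ be the set from \Cref{lem:sparse} with $\gamma=\delta/4$.}
\Loop
\State{Compute $\tau$ and $W$ from $A$ and $D$ by \Cref{lem:thin}.}\label{line:thin}
\State{Run one lottery on the candidates $(a,a,\frac1{16D})$ for $a\in A$ and $(c,a,\frac1{32\tau})$ for $(c,a)\in W$.}\label{line:lottery}
\State{Put each active point in one cell whose hub is within $3r$, and set $D\gets D^{3/4}$.}\label{line:cells}
\If{$D<\lambda^{72}$}
\State{Finish by \Cref{lem:finish} and \textbf{return} the open centers.}
\EndIf
\State{In each cell, grow an independent set of $H$ until it is maximal in the cell or has $q$ points (\Cref{lem:greedy}).}
\State{Open the hub of every cell whose independent set has $q$ points.}\label{line:hubs}
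\State{Let $A$ be the union of the independent sets of the other cells.}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:invariant}
W.h.p.\ the following hold in every iteration of \Cref{alg:main}.
\begin{enumerate}
\item[(a)] At line~\ref{line:thin}, $A$ covers the active points with radius $2r$ and has at most $D$ points in each cluster.
\item[(b)] After line~\ref{line:cells}, every active point is in a cell, and at most $D$ cells have their hub within $5r$ of it. Consequently, at most $D$ cells have a point within $2r$ of it, and every cluster meets at most $D$ cells.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first iteration, (a) is \Cref{lem:sparse}.

Assume (a). For each point, apply \Cref{lem:lottery}(a) to the candidates whose centers are within $5r$ of it. If a point $p$ is active after the lottery, these candidates have total rate less than $\lambda^3$. In particular, fewer than $16\lambda^3D=\Delta$ points of $A$ are within $5r$ of $p$. Choose $a\in A$ within $2r$ of $p$. Every point within $2r$ of $a$ is within $4r$ of $p$, so $a\in A'$. Hence some hub is within $3r$ of $p$. The number of cells with a hub within $5r$ of $p$ is less than
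\[
32\tau\lambda^3=32\cdot16^{2/3}\lambda^5D^{2/3}\leq\lambda^6D^{2/3}\leq D^{3/4},
\]
where $D\geq\lambda^{72}$ is the value before the update. A cell with a point within $2r$ of $p$ has its hub within $5r$ of $p$. This proves (b).

Assume (b). The points of a cell whose hub is opened become inactive. Every other cell is covered with radius $2r$ by its maximal independent set. A cluster meets at most $D$ cells and contains at most one point from the independent set of each. This proves (a) for the next iteration.
\end{proof}

In \Cref{lem:finish}, we cover the remaining points. We use the Lov\'asz number $\vartheta$ of a graph. It lies between the independence number and the least number of cliques that cover the vertices~\cite{Lov}, and it can be computed within additive error $1/4$ in polynomial time~\cite{GLS}. We also use that a maximal independent set of a graph with polylogarithmic maximum degree can be found in $O(\log\log n)$ rounds w.h.p.~\cite{GU}.

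\begin{lemma}\label{lem:finish}
Suppose that the cells satisfy \Cref{lem:invariant}(b) with $D<\lambda^{72}$. Then w.h.p.\ we can make all points inactive in $O(\log\log n)$ rounds without increasing $\Phi$.
\end{lemma}
\begin{proof}
Round $D$ up to an integer. Let $m=\lceil n^\eta\rceil$, where the constant $\eta>0$ is small enough that one machine can approximate $\vartheta$ on $m$ vertices. Repeat the following steps.
\begin{enumerate}
\item Each cell with active points draws $m$ independent uniform samples of them. It estimates $\vartheta$ for the subgraph of $H$ induced by the sample, and it is \emph{wide} if the estimate is at least $D$. Open the hubs of the wide cells.
\item Each other cell takes a maximal independent set of its sampled points that are still active. Let $Y$ be the union of these sets. Open a maximal independent set of the subgraph of $H$ induced by $Y$.
\end{enumerate}

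Clusters are cliques, so the sample of a wide cell meets at least $D$ live clusters. The hub covers all of them with radius $5r$. Since a cluster meets at most $D$ cells, step~1 removes at least as many live clusters as it opens centers. The centers opened in step~2 are active and independent. They lie in distinct live clusters and cover those clusters. So $\Phi$ does not increase.

The sample of a cell that is not wide has independence number at most $D$. By \Cref{lem:invariant}(b), $Y$ therefore induces degree at most $D^2$, and step~2 takes $O(\log\log n)$ rounds. Afterwards, every point within $2r$ of $Y$ is within $4r$ of an open center.

To bound the number of repetitions, fix a cell and let $P$ be its set of active points before step~1. Condition on the samples of all the other cells. They determine the set $P'\subseteq P$ of points farther than $5r$ from the hubs of the other wide cells. For a set $T$ of at most $D$ points, let $P'_T$ consist of the points of $P'$ farther than $2r$ from every point of $T$. If $\size{P'_T}\geq D\lambda\size{P}/m$, the sample of our cell misses $P'_T$ with probability at most $e^{-D\lambda}$. There are at most $(n+1)^D$ sets $T$, so w.h.p.\ the sample meets every such $P'_T$.

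If our cell is wide, all its points become inactive. Otherwise, let $T$ be the set that it takes in step~2. By maximality, the sample misses $P'_T$. Only points of $P'_T$ can stay active in the cell, and there are fewer than $D\lambda\size{P}/m$ of them. So $O(1/\eta)$ repetitions leave no active point.
\end{proof}

\begin{theorem}\label{thm:alg}
For every constant $0<\delta<1$, there is a randomized MPC algorithm with local memory $O(n^\delta)$, polynomially many machines and polynomial local running time that, for every metric on $n$ points and every $k$, takes $O(\log\log n)$ rounds and w.h.p.\ returns at most $k$ centers of cost at most $5r^*$.
\end{theorem}
\begin{proof}
Consider one run of \Cref{alg:main} with $r=r^*$. For the analysis, stop the run after any step at which one of the statements above that hold w.h.p.\ fails. This happens with probability at most $n^{-3}$.

We show that the expectation of $\Phi$ does not increase. Call the first lottery a \emph{phase}, and let each execution of line~\ref{line:hubs}, together with the lottery that follows it, be another phase. All the witnesses in a phase belong to $A$, and the points of $A$ were active when the phase began. Charge each winner to the cluster of its witness. For each hub opened in line~\ref{line:hubs}, charge $1/q$ to each of the $q$ clusters that meet the independent set of its cell. Thus every opened center is fully charged, and only to clusters that were live when the phase began.

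Condition on everything before the lottery. By \Cref{lem:thin,lem:invariant}, the candidates with witnesses in any one cluster have total rate at most
\[
\frac{D}{16D}+\frac{2\tau}{32\tau}=\frac18 .
\]
A cluster that is charged for a hub lies within $3r+2r$ of that hub, so it surely stops being live. Its expected charge is at most $D/q+1/8<1$, and this bound also holds if the run is stopped before the lottery. For every other live cluster, \Cref{lem:lottery}(b) bounds the expected charge by the probability that it stops being live. So a phase does not increase $\Phi$ in expectation. By \Cref{lem:finish}, the last step does not increase it either.

The final value of $\Phi$ is therefore a nonnegative integer with expectation at most $k$. By Markov's inequality, it is at most $k$ with probability at least $1/(k+1)$. We may assume $k<n$. So, with probability at least $1/(2n)$, the run opens at most $k$ centers and covers $S$ with radius $5r^*$.

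For every pairwise distance $r$, we make $O(n\log n)$ independent runs in parallel. A run is discarded if it cannot carry out a step or exceeds its memory or round bound. In $O(1)$ rounds, we check whether a run has opened at most $k$ centers that cover $S$ with radius $5r$. We return a run that passes this check with the least $r$. W.h.p.\ this $r$ is at most $r^*$.

Each iteration of the loop takes $O(1)$ rounds. For the greedy processes this is \Cref{lem:greedy}. The lottery and the cells need only comparisons of pairs, sorting and sums. Since $\log D$ shrinks by the factor $3/4$ in each iteration, there are $O(\log\log n)$ iterations. \Cref{lem:finish} adds $O(\log\log n)$ rounds. All local computations take polynomial time.
\end{proof}

\section{Conclusion and Open Problems}
Under the cycle conjecture, constant-round $2$-approximation for metric $k$-center ends where $k$ becomes polynomially larger than the memory of a machine. Beyond that point, $o(\log\log n)$ rounds cannot give any ratio below $3$. Ratio $5$ can be reached for every $k$ in $O(\log\log n)$ rounds, with randomization and polynomially many machines.

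We do not know whether the lower bound extends to ratio $3$ or $4$, or whether those ratios can be reached in $O(\log\log n)$ rounds. For ratio $2$, a gap remains between our bound and the $\tilde O(\sqrt{\log n})$ rounds of~\cite{GU}. We have also made no attempt to minimize the total memory of the algorithm.

\end{document}
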